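# PRICE ADJUSTMENT COSTS AND INCOMPLETE LEARNING IN THE LONG RUN

Claude

*Autonomous unpublished manuscript*

McLennan (1984) showed that a seller facing one of two linear demand curves may never learn which. Here the seller chooses prices from an interval and pays $\kappa|h|^\gamma$ to change his price by $h$. Suppose the two slopes are close, $\gamma>0$, and $\kappa>0$ is small. Then incomplete learning survives on an open set of initial conditions if $\gamma=1$ or $\gamma\ge2$, and is confined to a null set for every other $\gamma$. More is true for $1<\gamma<2$. Whenever the uninformative price is optimal at the critical prior in the absence of costs, every $\kappa>0$ yields complete learning and the correct long-run price, from every initial condition but one. A large quadratic cost has the same effect.

## 1. Introduction

A Bayesian seller can fail to learn his demand curve even though he takes full account of the value of information. McLennan (1984) established this for a continuum of prices, extending the theory of price dispersion of Rothschild (1974). In his example two possible demand curves cross at a price $a$, where sales reveal nothing. This price is optimal at a critical prior, and the seller's beliefs can converge to that prior.

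The convergence depends on endless fine tuning. Each observation moves the belief in proportion to the distance of the price from $a$, and the seller answers with a proportionate change of price. This note asks whether the trap survives when price changes cost something. The cost considered is $\kappa|h|^\gamma$, which includes menu costs ($\gamma=0$), proportional costs ($\gamma=1$), and the quadratic costs of Rotemberg (1982).

The answer is not monotone in $\gamma$. Take the two slopes to be close, as in part (b) of McLennan's Proposition, and take $\kappa$ small.

- If $\gamma\ge2$, the trap survives. From an open set of initial conditions the seller falls into it with exactly McLennan's probability.
- If $1<\gamma<2$, the trap disappears. The price lags behind the belief, and unless both start at their critical values they never converge to them.
- If $\gamma=1$, the trap reappears, at a different belief.
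- If $0<\gamma<1$, learning is complete from almost every initial condition.

The second conclusion is the main one, and it needs neither close slopes nor a small cost. It holds for every $\kappa>0$, provided that $a$ is optimal at the critical prior without costs. Under the same proviso it holds for large quadratic costs. Price stickiness can therefore eliminate long-run price dispersion.

The closest earlier work is Feldman and Spagat (1995), who study Bayesian learning when the cost of a change is bounded away from zero. They show that the action changes only finitely often and may settle far from the optimum. The observation about $\gamma=0$ below rests on their idea. For $\gamma>0$ the cost of a small change vanishes, and that argument is unavailable. Without adjustment costs, incomplete learning has been studied by Easley and Kiefer (1988), Aghion et al. (1991) and Keller and Rady (1999). Kaji, Kandori and Yamamoto (2026a, b) trace it, in Gaussian regression, to the smooth response of actions to beliefs. Harrison, Keskin and Zeevi (2012) restore learning by designing policies that avoid the uninformative price, and Cheung, Simchi-Levi and Wang (2017) design policies with few price changes. The seller here simply maximizes discounted profit, and his price may come as close to $a$ as he likes.

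Some cases are left open. For quadratic costs of intermediate size no conclusion is reached. For a pure menu cost, incomplete learning is shown to require an exact coincidence, but the initial conditions that permit it are not shown to form a null set.

## 2. The model and the results

At price $y$ the period's customer buys one unit with probability
$$D_i(y)=b-m_i(y-a),\qquad i=1,2,$$
where $a>0$, $0<b<1$ and $0<m_1<b/a<m_2$. Let $p$ be the probability of $D_1$, and put $\Delta=m_2-m_1$ and $l=pm_1+(1-p)m_2$. Expected revenue is greatest at $z(p)=\frac12(a+b/l)$. The critical prior $p^*$ is the one at which $l=b/a$.

Prices are restricted to an interval $[a-c,a+c]$ that contains $z(0)$ and $z(1)$, where $m_2c<\min\{b,1-b\}$. Production is free and the discount factor is $\delta\in(0,1)$. A price change $h\ne0$ costs $C(h)=\kappa|h|^\gamma$, and $C(0)=0$.

It is convenient to measure everything from the critical point. Let $u=p-p^*$, let $a+w$ be the inherited price, and let $a+v$ be the price chosen, so that $h=v-w$. The *state* is $(u,w)$. Expected revenue less $ab$ is
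$$R(u,v)=a\Delta uv-lv^2,$$
which is affine in $u$. A sale has probability $P=b-lv$, and the next belief is
$$u'=u+\frac{p(1-p)\Delta v}{P}\ \text{ after a sale},\qquad u'=u-\frac{p(1-p)\Delta v}{1-P}\ \text{ otherwise}.\tag{1}$$
Following McLennan, set
$$H=\frac{a\Delta}{2m_1},\qquad J=\frac{\Delta}{4\min\{b-m_2c,\,1-b-m_2c\}}.$$
Then $\mathrm Eu'=u$ and
$$p(1-p)\Delta|v|\le|u'-u|\le4p(1-p)J|v|\le J|v|.\tag{2}$$

A strategy assigns a price to each finite history of sales. The value function $V$ is the continuous solution of
$$V(u,w)=\max_{|v|\le c}\{Q(u,v)-C(v-w)\},\qquad Q(u,v)=R(u,v)+\delta\,\mathrm EV(u',v).\tag{3}$$
It is convex and Lipschitz in $u$, being a supremum of affine functions with bounded slopes. The results apply to every optimal strategy, however ties are broken. The initial prior $p_0$ lies in $(0,1)$, so almost sure statements hold under either demand curve. Learning is *complete* if the probability assigned to the true curve tends to one. The letter $L$ denotes constants that may change from line to line.

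Two hypotheses will be used. The first says that McLennan's trap exists. The second says that the slopes are close.

**(T)** When $\kappa=0$, the price $a$ is optimal at $p^*$.

**(S)** $16HJ<1-\delta$ and $K<c$, where $K=4H(1-\delta)^{-1/2}$.

For given $a,b,c,\delta$, condition (S) holds when $m_1$ and $m_2$ are near $b/a$. It implies $JK<\frac14$. One example is $a=1$, $b=c=0.5$, $m_1=0.48$, $m_2=0.52$, $\delta=0.8$.

**Lemma 1.** *Almost surely $p_t$ converges to a limit $p_\infty$, and either learning is complete, or $0<p_\infty<1$ and $v_t\to0$. If $\gamma>1$, then in the first case the price converges to the optimal price for the true curve, and in the second case $p_\infty=p^*$.*

*Proof.* The martingale $p_t$ converges to the probability of $D_1$ given all observations, so a limit of 0 or 1 is almost surely correct. An interior limit forces $v_t\to0$, by (2).

Let $\gamma>1$. In the second case, passing to the limit in (3) gives $V(u_\infty,0)=\delta V(u_\infty,0)$, so $V(u_\infty,0)=0$. Moving to $v$ and staying there earns $R(u_\infty,v)/(1-\delta)-\kappa|v|^\gamma$. This is positive for some small $v$ unless $u_\infty=0$.

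In the first case the problem at $u_\infty$ is deterministic and concave. The function $Q(u_\infty,\cdot)$ is strictly concave, with its maximum at the optimal price $v^\circ$. Since $C'(0)=0$, the unique maximizer $\chi(w)$ in (3) satisfies $\chi(v^\circ)=v^\circ$ and $|\chi(w)-v^\circ|<|w-v^\circ|$ for $w\ne v^\circ$. By continuity $v_t-\chi(v_{t-1})\to0$. Considering a limit point of $\{v_t\}$ farthest from $v^\circ$ shows that $v_t\to v^\circ$. ∎

For real $\theta$, let $V^\theta(u)$ and $Q^\theta(u,v)$ be the functions in (3) when $\kappa=0$ and the one-period payoff is $a\Delta(u-\theta)v-lv^2$. Thus $V^0$ is the value without adjustment costs, $V\le V^0$, and (T) says that $V^0(0)=0$.

**Lemma 2.** (i) *If* (T) *holds, then $V^0(u)\le Lu^2$.*

(ii) *If* (S) *holds, then $V^\theta(u)\le A(u-\theta)^2$ with $A=a\Delta H/(1-\delta)$, and in particular* (T) *holds. Moreover, if $Q^\theta(u,v)\ge-X$ with $X\ge0$, then $|v|\le K|u-\theta|+(2X/m_1)^{1/2}$.*

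*Proof.* (i) At $u=0$ one has $\delta\,\mathrm EV^0(u')\le(b/a)v^2$ for every $v$, and $V^0\ge0$. As $v$ varies, the posterior after a sale covers a neighborhood of 0. With the lower bound in (2), this proves the claim near 0. It follows everywhere because $V^0$ is bounded.

(ii) Let $d=|u-\theta|$. Condition (S) gives $\delta AJ^2\le m_1/2$, so
$$a\Delta(u-\theta)v-lv^2+\delta A\,\mathrm E(u'-\theta)^2\le a\Delta d|v|-\frac{m_1}2v^2+\delta Ad^2=Ad^2-\frac{m_1}2(|v|-2Hd)^2.$$
The Bellman operator therefore does not increase $A(u-\theta)^2$. Hence this function bounds $V^\theta$, and the right-hand side bounds $Q^\theta$. The last claim follows because $2A/m_1=4H^2/(1-\delta)$. ∎

The seller can always move to $a$ and stay there, so an optimal $v$ has $Q^0(u,v)\ge V(u,w)\ge-C(w)$. Under (S) it follows that
$$|v|\le K|u|+(2C(w)/m_1)^{1/2}.\tag{4}$$

Say that $\bar p\in(p_0,1)$ is a *barrier* if $p_t<\bar p$ for all $t$ and $p_\infty\in\{0,\bar p\}$ almost surely. The martingale property then gives $\Pr(p_\infty=\bar p)=p_0/\bar p$. So, as in McLennan's calculation, the price converges to $a$ with probability one under $D_1$, and learning is incomplete with probability
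$$\frac{p_0(1-\bar p)}{\bar p(1-p_0)}$$
under $D_2$. The first theorem describes costs that leave a trap in place.

**Theorem 1.** *Suppose* (S) *holds.*

(a) *If $\gamma\ge2$, $32\kappa c^{\gamma-2}\le m_1$, $p_0<p^*$ and $|w_0|\le4K|u_0|$, then $p^*$ is a barrier.*

(b) *If $\gamma>2$, then for every $\kappa>0$ there is $r>0$ such that $\Pr(p_\infty=p^*)\ge1-|u_0|/r$ whenever $0<|u_0|<r$ and $|w_0|\le4K|u_0|$.*

(c) *Let $\gamma=1$ and $\bar p=p^*+\kappa(1-\delta)/(a\Delta)$. If $p_0<\bar p<1$ and $w_0<0$, then $\bar p$ is a barrier.*

*Proof.* Suppose $|w|\le4K|u|$ and $32\kappa|w|^{\gamma-2}\le m_1$. By (4), $|v|\le K|u|+|w|/4\le2K|u|$, so $|u'-u|\le|u|/2$. Thus $u'$ has the sign of $u$, and $|v|\le4K|u'|$. Induction and Lemma 1 prove (a).

For (b), choose $r<\min\{p^*,1-p^*\}$ with $32\kappa(4Kr)^{\gamma-2}\le m_1$. The induction applies until $|u_t|\ge r$. Up to that date $|u_t|$ is a positive martingale, so the date is finite with probability at most $|u_0|/r$. If it is infinite, Lemma 1 gives $p_\infty=p^*$.

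For (c), the proportional cost is converted into a flow, as in the theory of costly reversible investment [Abel and Eberly (1996)]. Put $\theta=\bar p-p^*$ and $W(u,w)=V(u,w)-\kappa w$. Then (3) becomes
$$W(u,w)=\max_v\{a\Delta(u-\theta)v-lv^2-2\kappa(w-v)^++\delta\,\mathrm EW(u',v)\},\tag{5}$$
with the same maximizers. So $W\le V^\theta$, and $W$ is convex in $u$, nonincreasing in $w$, and nonnegative for $w\le0$.

Let $d=\theta-u\in(0,1]$, let $w<0$, and let $v$ be optimal. Since $Q^\theta(u,v)\ge W(u,w)\ge0$, Lemma 2 gives $|v|\le Kd$. Hence $|u'-u|\le d/4$ and $u'<\theta$.

Next, $v\le0$. Suppose instead that $v>0$, and let $f=W(\cdot,0)$. This function is convex and lies between 0 and $A(u-\theta)^2$, so it is nonincreasing to the left of $\theta$. Put $e=4p(1-p)Jv$ and $r=\min\{d,p\}$. Then $e\le r$ and $e/r\le4Jv/d$, so (2) and convexity give
$$f(u')\le f(u-e)\le f(u)+\frac er f(u-r)\le f(u)+16AJdv.$$
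By (S), $16AJ<a\Delta$. Therefore (5) yields the contradiction
$$0\le f(u)\le W(u,w)\le-a\Delta dv+\delta\,\mathrm Ef(u')<\delta f(u).$$

Finally, suppose $w<v\le0$, and consider $\tilde v\in(w,v)$. The observation at $v$ can be simulated by keeping the observation at $\tilde v$ with probability $v/\tilde v$, and otherwise tossing a coin with success probability $b$. Since $W$ is convex in $u$ and nonincreasing in $w$, the last term of (5) is at least as large at $\tilde v$ as at $v$. The first two terms must therefore have a nonnegative derivative at $v$, which means that $|v|\ge a\Delta d/(2m_2)$.

By induction, $d_t>0$ and $v_t<0$ for all $t$, and
$$|v_t|\ge\min\Big\{|w_0|,\ \frac{a\Delta}{2m_2}\min_{k\le t}d_k\Big\}.$$
So $v_t\to0$ is possible only if $\inf_td_t=0$. Lemma 1 completes the proof. ∎

Now let $1<\gamma\le2$, and write
$$\alpha=\frac1{\gamma-1},\qquad n=\alpha+2,\qquad\varphi(x)=\operatorname{sgn}(x)|x|^\alpha.$$
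At a state $(u,w)$ put
$$\rho=|u|+|w|,\qquad\lambda=\rho^{\alpha-1}\kappa^{-\alpha},\qquad g_0(u,w)=\frac{a\Delta u-2(b/a)w}{1-\delta}.$$
The number $\lambda$ measures the flexibility of the price at the scale $\rho$. It is small near the origin if $\gamma<2$, and it equals $1/\kappa$ if $\gamma=2$. The next lemma says that when $\rho$ and $\lambda$ are small, the seller acts almost as though each price change were his last. No differentiability of $V$ is assumed. Lemmas 3, 4 and 5 are proved in the appendix.

**Lemma 3.** *Suppose* (T) *holds and $1<\gamma\le2$. For each $\varepsilon>0$ there is $\eta>0$, independent of $\kappa$, such that if $0<\rho\le\eta$ and $\lambda\le\eta$, then every optimal price change satisfies*
$$|\kappa^\alpha h-\varphi(g_0/\gamma)|\le\varepsilon\rho^\alpha.$$

The following heuristic motivates the next step. Measure time by the accumulated variance of the belief, which grows at a rate proportional to $v^2$. On this clock $u$ resembles a Brownian motion, while $w^3$ changes at a rate proportional to $\varphi(u)$. For $\alpha=1$ this is a Brownian motion together with its integral, a pair that spirals away from the origin [McKean (1963)]. The proof uses no diffusion approximation, but only a Lyapunov function suggested by this picture.

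**Lemma 4.** *For each $\alpha\ge1$ there is a function $\Phi(u,\zeta)$ on $\mathbb R^2\setminus\{0\}$, with $\Phi$, $\Phi_u$, $\Phi_{uu}$ and $\Phi_\zeta$ continuous, such that*

(i) $\Phi(tu,t^n\zeta)=\Phi(u,\zeta)+\log t$ *for $t>0$;*

(ii) $\Phi_{uu}+n\varphi(u)\Phi_\zeta>0$;

(iii) $\Phi_{uu}=-1/u^2$ *and* $n\varphi(u)\Phi_\zeta=5/u^2$ *when $\zeta=0$.*

Costs with $\gamma<1$ work differently, by making price changes lumpy.

**Lemma 5.** *Let $0\le\gamma<1$ and $\kappa>0$.*

(i) *There is $h_0>0$ such that every optimal price change is either zero or at least $h_0$ in absolute value.*

(ii) *Suppose also that $\gamma>0$, that* (S) *holds, and that $2\kappa c^\gamma<m_1(c-K)^2$. Then from Lebesgue almost every initial state no optimal strategy ever charges $a$.*

**Theorem 2.** (a) *Suppose* (T) *holds, $1<\gamma<2$ and $\kappa>0$. From every initial state other than $(0,0)$, almost surely learning is complete and the price converges to the optimal price for the true curve.*

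(b) *Suppose* (T) *holds and $\gamma=2$. The same conclusion holds for all sufficiently large $\kappa$.*

(c) *Suppose $0\le\gamma<1$ and $\kappa>0$. Almost surely, either learning is complete or the price equals $a$ from some date on. If $\gamma=0$, the second alternative requires that $w_0=0$ or that $p_t=p^*$ at a finite date. Under the hypotheses of Lemma 5*(ii)*, learning is almost surely complete from almost every initial state.*

*Proof.* For (a) and (b), Lemma 1 reduces the task to showing that the state converges to the origin with probability zero.

First, the origin is never reached. The next state can be $(0,0)$ only if $v=0$ and $u=0$. By (T), $V(0,0)=0$, so choosing $v=0$ at $(0,w)$ earns $-\kappa|w|^\gamma$. If $w\ne0$, it is strictly better to move to $\varepsilon w$ and stay there, for small $\varepsilon>0$.

Define
$$\sigma^2=\frac{[p^*(1-p^*)\Delta]^2}{b(1-b)},\qquad c_1=\Big(\frac{a\Delta}{\gamma(1-\delta)}\Big)^\alpha,\qquad\beta=\frac{n\sigma^2}{6c_1},$$
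and at each nonzero state put
$$\zeta=\beta\kappa^\alpha w^3,\qquad N=|u|+|\zeta|^{1/n},\qquad\mu=N^{\alpha-1}\kappa^{-\alpha}.$$
The symbols $o(\cdot)$ and $O(\cdot)$ below refer to the limit $N+\mu\to0$. They are uniform over $\kappa$, states and optimal prices.

One has $|w|^3=(|\zeta|/N^n)\,\mu N^3/\beta$, so $w=o(N)$. Hence $\rho\le2N$ and $\lambda=O(\mu)$, and Lemma 3 gives
$$\kappa^\alpha h=c_1\varphi(u)+o(N^\alpha).\tag{6}$$
In particular $h=O(\mu N)$ and $v=o(N)$. Let $q=(v^2+vw+w^2)/3$, and note that $v^2\le4q=o(N^2)$. The next value of $\zeta$ does not depend on whether a sale occurs. By (6) and (1),
$$\zeta'-\zeta=3\beta\kappa^\alpha hq=\tfrac12\sigma^2q\,[n\varphi(u)+o(N^\alpha)],\qquad\mathrm E(u'-u)^2=[\sigma^2+o(1)]v^2.$$
Thus $\zeta'-\zeta=o(N^n)$ and $u'-u=o(N)$.

By Lemma 4(i), $N^2\Phi_{uu}$ and $N^n\Phi_\zeta$ are invariant under the scaling. They are therefore bounded, and they change by $o(1)$ over these increments. Expand $\Phi$ first in $\zeta$ and then in $u$, using $\mathrm Eu'=u$. The result is
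$$\mathrm E\Phi(u',\zeta')-\Phi(u,\zeta)=\tfrac12\sigma^2\big[v^2\Phi_{uu}+q\,n\varphi(u)\Phi_\zeta+q\cdot o(N^{-2})\big].\tag{7}$$

There are two cases. By Lemma 4(iii) there is $\varepsilon_1>0$ such that $|\zeta|\le\varepsilon_1N^n$ implies
$$N^2\Phi_{uu}\ge-\tfrac98,\qquad N^2n\varphi(u)\Phi_\zeta\ge\tfrac{19}4.$$
Since $v^2\le4q$, the bracket in (7) is then at least $qN^{-2}[\frac14+o(1)]$.

If instead $|\zeta|>\varepsilon_1N^n$, then $|w|\ge(\varepsilon_1\mu/\beta)^{1/3}N$. So $h=o(|w|)$ and $v^2=q[1+o(1)]$, and the bracket equals
$$q\,[\Phi_{uu}+n\varphi(u)\Phi_\zeta+o(N^{-2})].$$
By Lemma 4(ii) and compactness of $\{N=1\}$, the quantity $N^2[\Phi_{uu}+n\varphi(u)\Phi_\zeta]$ is bounded below by a positive constant.

It follows that there is $\eta>0$, independent of $\kappa$, such that (7) is nonnegative whenever $N\le\eta$ and $\mu\le\eta$. If $\gamma<2$, the second inequality holds for all small $N$. If $\gamma=2$, it holds when $\kappa\ge1/\eta$. In both (a) and (b), then, there is $\eta'>0$ such that (7) is nonnegative whenever $N\le\eta'$.

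Fix a date $m$, and stop the process at the first date $t\ge m$ with $N_t>\eta'$. From date $m$ on, the stopped sequence $\Phi(u_t,\zeta_t)$ is a submartingale that is bounded above, so it almost surely has a finite limit. But $\Phi-\log N$ is bounded. On a path converging to the origin, $\Phi\to-\infty$, and for some $m$ the process is never stopped. Such paths therefore have probability zero, and (a) and (b) are proved.

For (c), incomplete learning implies $v_t\to0$, so by Lemma 5(i) eventually $v_t=0$. Suppose $\gamma=0$ and $w_0\ne0$, and let $u$ be the belief at the last price change. Paying $\kappa$ and charging $a$ forever must be at least as good as paying $\kappa$ and charging $z(p)$ forever, and this forces $u=0$. The final assertion follows from Lemma 5(ii). ∎

Since (S) implies (T), the two theorems give the classification described in the introduction.

**Corollary.** *Suppose* (S) *holds and $\gamma>0$. For all sufficiently small $\kappa>0$, the set of initial states from which learning is incomplete with positive probability has nonempty interior if $\gamma=1$ or $\gamma\ge2$, and has Lebesgue measure zero otherwise.*

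The quadratic case is worth a final remark. Under (S), consider identical sellers who face $D_2$ and start from a state satisfying $p_0<p^*$ and $|w_0|\le4K|u_0|$. If $\kappa\le m_1/32$, they end up divided between the prices $a$ and $z(0)$, in the same proportions as when price changes are free. If $\kappa$ is large, all of them end up at $z(0)$. The theorems do not say how long this takes.

## Appendix: Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* Constants in this proof do not depend on $\kappa$. Let
$$G(u,w)=V(u,w)-\frac{R(u,w)}{1-\delta}$$
be the gain over keeping the inherited price forever, so that $G\ge0$. Because $R$ is affine in $u$, (3) becomes
$$G(u,w)=\max_h\Big\{gh-\frac{lh^2}{1-\delta}-\kappa|h|^\gamma+\delta\,\mathrm EG(u',w+h)\Big\},\qquad g=\frac{a\Delta u-2lw}{1-\delta}.\tag{A.1}$$
For an optimal $h$ one has $V+\kappa|h|^\gamma=Q\le V^0$. Lemma 2(i) then gives $G+\kappa|h|^\gamma\le B\rho^2$ for a constant $B$. In particular,
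$$(|h|/\rho)^\gamma\le B\lambda^{1/\alpha}.\tag{A.2}$$

The first step is to prove that
$$G\le L\kappa^{-\alpha}\rho^{\alpha+1}.\tag{A.3}$$
For $s=(u,w)$ let $\|s\|=|u|+M|w|$, where $M\ge1$. By (2), the next state satisfies
$$\|s'\|\le[1+J/M+(J+M)|h|/\rho]\,\|s\|.$$
In view of (A.2), one can choose $M$, $\lambda_1>0$ and $\delta'\in(\delta,1)$ so that $\delta\|s'\|^{\alpha+1}\le\delta'\|s\|^{\alpha+1}$ whenever $\lambda\le\lambda_1$. For $\tau>0$ let
$$S_\tau=\sup_s\frac{\kappa^\alpha G(s)}{\|s\|^{\alpha+1}+\tau}<\infty.$$
Where $\lambda>\lambda_1$, the bound $G\le B\rho^2$ shows that this ratio is at most $B/\lambda_1$. Where $\lambda\le\lambda_1$, it is at most $L+\delta'S_\tau$, by (A.1) and the inequality $gh-\kappa|h|^\gamma\le\kappa^{-\alpha}|g|^{\alpha+1}$. Hence $S_\tau\le\max\{B/\lambda_1,L/(1-\delta')\}$. Letting $\tau\to0$ proves (A.3).

Now suppose the lemma is false. Then its inequality fails for some $\varepsilon$ along a sequence of costs $\kappa_j$, states $s_j$ and optimal changes $h_j$, with $\rho_j\to0$ and $\lambda_j\to0$. Using the cost $\kappa_j$, define
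$$G_j(x)=\frac{G(\rho_jx)}{\lambda_j\rho_j^2},\qquad x=(x_1,x_2).$$
The domains of these functions exhaust the plane, and $0\le G_j(x)\le L|x|^{\alpha+1}$ by (A.3). With $h=\lambda_j\rho_jk$ one has $\kappa_j|h|^\gamma=\lambda_j\rho_j^2|k|^\gamma$, so (A.1) reads
$$G_j(x)=\max_k\Big\{[g_0(x)+o(1)]k-\frac{\lambda_jlk^2}{1-\delta}-|k|^\gamma+\delta\,\mathrm EG_j(x')\Big\},\tag{A.4}$$
where $x'$ is the rescaled next state and the $o(1)$ is uniform for bounded $x$.

For bounded $x$, (A.2) shows that $x'$ is bounded at an optimum. Then $G_j\ge0$ gives $|k|^\gamma\le L|k|+L$, so optimal values of $k$ are bounded. Conversely, any fixed $k$ is feasible for large $j$. If $k$ stays bounded and the argument of $G_j$ tends to $x$, then by (1) the next state tends, outcome by outcome, to
$$x^+=(x_1+x_2\xi,\ x_2).$$
Here $\xi$ equals $p^*(1-p^*)\Delta/b$ with probability $b$, and $-p^*(1-p^*)\Delta/(1-b)$ otherwise.

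Following the method of Barles and Perthame (1987), let $\overline G(x)$ and $\underline G(x)$ be the upper and lower limits of $G_j(y)$ as $j\to\infty$ and $y\to x$. With $\psi(x)=\max_k\{g_0(x)k-|k|^\gamma\}$, (A.4) yields
$$\overline G(x)\le\psi(x)+\delta\,\mathrm E\overline G(x^+),\qquad\underline G(x)\ge\psi(x)+\delta\,\mathrm E\underline G(x^+).$$
Subtract these and iterate $t$ times. The argument grows at most linearly in $t$, so
$$0\le\overline G(x)-\underline G(x)\le L\delta^t[(1+Lt)|x|]^{\alpha+1}\to0.$$
Thus $G_j(y_j)\to\overline G(x)$ whenever $y_j\to x$.

Pass to a subsequence along which $s_j/\rho_j\to x$ and $k_j=\kappa_j^\alpha h_j/\rho_j^\alpha\to k$. The last term of (A.4) has the same limit for every bounded choice of the control. Hence $k$ maximizes $g_0(x)k-|k|^\gamma$, that is, $k=\varphi(g_0(x)/\gamma)$. This contradicts the choice of the sequence. ∎

*Proof of Lemma 4.* Let $U(\xi)=\operatorname{sgn}(\xi)|\xi|^n/n$, so that $U'=|\xi|^{n-1}=\xi\varphi(\xi)$. For a number $X>0$ to be chosen later, put
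$$\omega(\xi)=\frac4{X+\xi^2},\qquad k(\xi)=e^{U(\xi)}\int_\xi^\infty e^{-U}(\varphi-\omega),\qquad F(\xi)=\int_0^\xi k.$$
Then
$$k'+\varphi\,(1-\xi k)=\omega.\tag{A.5}$$

For $\xi\ne0$, the function $y=k-1/\xi$ satisfies $(e^{-U}y)'=e^{-U}(\omega+\xi^{-2})$, and $e^{-U}y\to0$ at $+\infty$. Apply l'Hôpital's rule to the ratio of $e^{-U}y$ to $e^{-U}/(\xi^2U')$. It gives $\xi^2U'y\to-5$ at both $+\infty$ and $-\infty$. Since $\varphi\,(1-\xi k)=-U'y$, it follows that, as $\xi\to\pm\infty$,
$$\xi k\to1,\qquad\xi^2\varphi\,(1-\xi k)\to5,\qquad\xi^2k'\to-1,\qquad F-\log|\xi|\to c_\pm,\tag{A.6}$$
with $c_+$ and $c_-$ finite.

The essential point is that $X$ can be chosen to make $c_+=c_-$. Let
$$Y(\xi)=e^{-U(\xi)}\int_{-\infty}^\xi e^U=\int_0^\infty\exp\Big(-\int_0^t|\xi-x|^{n-1}dx\Big)dt.$$
The second formula shows that $Y(\xi)>Y(-\xi)$ for $\xi>0$. By l'Hôpital's rule $YU'\to1$ at $\pm\infty$, so the positive continuous function $Y$ is bounded and integrable. From $Y'=1-U'Y$ and (A.5) one obtains $(Yk)'=k+Y(\omega-\varphi)$. Integrating over $[-T,T]$ and letting $T\to\infty$ gives
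$$c_+-c_-=\int_0^\infty\varphi(\xi)\,[Y(\xi)-Y(-\xi)]\,d\xi-\int_{-\infty}^\infty Y\omega.$$
The first integral is positive and independent of $X$, and it is finite because the other terms are. The second is continuous in $X$, tends to $\infty$ as $X\to0$, and tends to 0 as $X\to\infty$. So $c_+=c_-$ for some $X$, which is now fixed.

Define
$$\Phi(u,\zeta)=\frac1n\log\zeta+F(u\zeta^{-1/n})\qquad\text{for }\zeta>0.$$
Set $\Phi(u,\zeta)=\Phi(-u,-\zeta)$ for $\zeta<0$, and $\Phi(u,0)=\log|u|+c_+$. Property (i) is immediate. For $\zeta>0$ and $\xi=u\zeta^{-1/n}$,
$$\Phi_u=\zeta^{-1/n}k,\qquad\Phi_{uu}=\zeta^{-2/n}k',\qquad n\varphi(u)\Phi_\zeta=\zeta^{-2/n}\varphi(\xi)(1-\xi k).$$
So (A.5) gives (ii) for $\zeta>0$, and symmetry gives it for $\zeta<0$.

As $(u,\zeta)\to(u_0,0)$ from either side, with $u_0\ne0$, (A.6) shows that $\Phi$, $\Phi_u$, $\Phi_{uu}$ and $n\varphi(u)\Phi_\zeta$ tend respectively to
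$$\log|u_0|+c_+,\qquad1/u_0,\qquad-1/u_0^2,\qquad5/u_0^2.$$
With the mean value theorem, this proves the stated regularity. It also proves (iii), and hence (ii) on the axis. ∎

*Proof of Lemma 5.* (i) Since $C$ is subadditive, $V(u',w)\ge V(u',v)-C(v-w)$. Compare an optimal $v=w+h$ with keeping $w$ for one period. This gives
$$(1-\delta)C(h)\le R(u,v)-R(u,w)+\delta\,[\mathrm E_vV(u',v)-\mathrm E_wV(u',v)],$$
where the subscript is the price at which the observation is made. The right-hand side is at most $L|h|$, by (1) and the Lipschitz property of $V$ in $u$. As $\gamma<1$, a nonzero $h$ is bounded away from zero.

(ii) By (4), all optimal prices satisfy $|v|\le c'$ for some $c'<c$. Put $\varepsilon_0=\min\{h_0/2,\,c-c'\}$ and fix $u$. Call $v$ a *target* of $w$ if $v\ne w$ and $v$ is optimal at $(u,w)$. It will be shown that $w$ is a locally Lipschitz function of its target.

Take a target $v$ and an optimal continuation strategy. For $|\varepsilon|\le\varepsilon_0$, replace $v$ by $v+\varepsilon$ in every period before the next price change, and leave the rest of the strategy unaltered. Let $f(\varepsilon)$ be the resulting payoff, excluding the initial adjustment cost. Then $f(0)=Q(u,v)$ and $f(\varepsilon)\le Q(u,v+\varepsilon)$.

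Under either curve, the probability of a history of length $t$ is a product of $t$ factors that are affine in $\varepsilon$ and bounded away from zero. Its first two derivatives are therefore at most $L(1+t)^2$ times the probability itself. The next price change has size at least $h_0/2$, so all one-period payoffs have two bounded derivatives. Discounting now gives $|f''|\le L$.

On the other hand, the optimality of $v$ gives
$$Q(u,v+\varepsilon)\le Q(u,v)+C(h+\varepsilon)-C(h).$$
The two bounds on $Q$ agree at $\varepsilon=0$, so $f'(0)=C'(h)$, and
$$|Q(u,v+\varepsilon)-Q(u,v)-C'(h)\varepsilon|\le L\varepsilon^2.$$
In particular $v$ determines $C'(h)$. For two targets with $|v_1-v_2|\le\varepsilon_0$, adding the two expansions gives
$$|C'(h_1)-C'(h_2)|\le2L|v_1-v_2|.$$
Because $0<\gamma<1$, the function $C'$ has a Lipschitz inverse on $\{h_0\le|h|\le2c\}$. So $w=v-h$ is a locally Lipschitz function of $v$ on the set of targets.

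Let $Z_0=\{(u,w):w=0\}$. Let $Z_{t+1}$ be the set of states from which some optimal price and some outcome lead into $Z_t$. These sets are compact, since the optimal correspondence has a closed graph.

Suppose $Z_t$ is null. For each outcome the map $(u,v)\mapsto(u',v)$ is a diffeomorphism. Hence, for almost every $u$, the prices $v$ that can lead into $Z_t$ form a null set. If $(u,w)\in Z_{t+1}$, then either $w$ is one of these prices or it has one of them as a target. Locally Lipschitz maps preserve null sets, so almost every section of $Z_{t+1}$ is null. By Fubini's theorem $Z_{t+1}$ is null.

Thus $\bigcup_tZ_t$ is null, and from any state outside it the price $a$ is never charged. ∎
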